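\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}

\title{Monotone and Conservative Policy Iteration\\ Beyond the Curse of Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce Barrier Conservative Policy Iteration (BCPI), which runs the usual loop of Conservative Policy Iteration on a reward with a bonus. On every MDP whose transition kernel has rank $d$, BCPI finds an $\epsilon$-optimal policy in $O\big(d^7\log^3\frac{2d}{(1-\gamma)\epsilon}\big)$ iterations. This bound is \emph{independent of the numbers of states and actions} and \emph{polylogarithmic in the horizon}, and it needs no mixing assumption. The critic may come from an arbitrary function class and has to be accurate only on the current policy's state distribution. With exact evaluation, the true values of the reported policies improve \emph{monotonically} in every state. The result extends to MDPs in which all action-value functions are linear. For tabular MDPs it gives, to our knowledge, the first variant of policy iteration whose iteration count is polynomial in the input size; Howard's method can need exponentially many iterations. The proof rests on a new $\ell_1$ counterpart of the law of total variance. The same inequality shows that, under bounded concentrability, a trust region on probability ratios needs to shrink only logarithmically with the horizon.
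\end{abstract}

\section{INTRODUCTION}

Function Approximation (FA) is meant to free Reinforcement Learning (RL) from the size of the state space. Its guarantees, however, still depend polynomially on a second large quantity, the horizon $H=1/(1-\gamma)$. Policy Iteration (PI) \citep{howard} is guaranteed to halve its error only once every $O(H)$ iterations. Conservative PI (CPI) \citep{kl}, Safe PI \citep{metelli} and TRPO \citep{trpo} are more robust to an inexact greedy step, but the updates that their theory allows shrink polynomially in $H$. Recently, \citet{eshwar} carried monotone value estimates and per-step improvement bounds over to general FA, through Reliable PI (RPI) and its conservative version CRPI. Their convergence rate is cubic in $H$, and it also grows with the number of states that the optimal policy visits.

The difficulty is already present in the tabular case. Writing down $\gamma$ takes about $\log H$ bits, so all these bounds are exponential in the input size. For Howard's PI the exponential behavior is real \citep{fearnley,hollanders}. The known polynomial-time algorithms for general MDPs leave the PI template and solve a linear program instead \citep{littman,ye05}.

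This leaves two questions. (i) Can a method that alternates policy evaluation with greedy improvement converge at a rate that is free of the number of states and only logarithmic in the horizon? (ii) Must a safe policy update shrink polynomially with the horizon?

For low-rank MDPs, which include all tabular ones, the answers are yes and no, respectively. Our contributions are the following.
\begin{enumerate}
\item \textbf{Algorithm:} BCPI (Algorithm~\ref{alg}) keeps the update of CPI, a mixture of the current and greedy policies with one scalar step size. It adds an elliptical bonus to the reward and sets the step size in the geometry of that bonus.

\item \textbf{BCPI Theoretical Guarantees:} BCPI stops after $\mathrm{poly}(d,\log H,\log(1/\epsilon))$ iterations (Theorem~\ref{thm:main}). It tolerates on-policy critic errors of order $\epsilon/(dH)$, and it reports a monotone sequence of policies. We deduce a polynomial iteration bound for tabular MDPs and a bound under all-policy linear realizability (Corollaries~\ref{cor:tab} and~\ref{cor:qpi}).

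\item \textbf{Trust-Region Guarantees:} Under concentrability $C$, the total \emph{absolute} fluctuation of a value function along a trajectory is $O(C\log H)$ times its initial value (Lemma~\ref{lem:l1}). This gives a per-step improvement bound for arbitrary policy classes whose relative penalty is polylogarithmic in $H$ (Proposition~\ref{prop:tr}).
\end{enumerate}

\section{RELATED WORK}

\textbf{Iteration Complexity of Tabular PI.} Howard's method stops after $O(SAH\log H)$ iterations \citep{ye11,scherrer}. When the discount is part of the input, it has exponential lower bounds \citep{fearnley,hollanders}, and randomized switching rules have superpolynomial ones \citep{fhz}. For deterministic MDPs, the simplex method has a discount-free polynomial bound \citep{postye}.

\textbf{Conservative Updates under FA.} The improvement bounds of \citet{kl}, \citet{trpo}, \citet{metelli} and \citet{eshwar} all have penalties that are polynomial in $H$. Policy mirror descent converges linearly, with or without FA, but its guaranteed contraction factor is no better than $\gamma$ \citep{johnson,alfano}. Average-reward analyses replace $H$ by a mixing parameter \citep{zhangross}, which can be arbitrarily large even with two states. Some structural assumption is needed for global guarantees: with a policy class and restarts alone, learning can take exponentially many samples \citep{kls,li}.

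\textbf{Bonuses and Barriers.} Elliptical bonuses are the standard tool for exploring linear MDPs \citep{jin}, also within policy optimization \citep{pcpg}. \citet{hazan} use the gradient of a concave function of the occupancy measure as a reward, and \citet{ridel} use a logarithmic barrier on tabular occupancies. These works aim at exploration, and their guarantees are polynomial in the horizon. Our barrier comes from the $\ell_1$ position of \citet{lewis}; see also \citet{cohenpeng}. Lewis-weight barriers for linear programs are due to \citet{leesidford}, and our rule of halving the barrier weight is the usual one from interior-point methods.

\textbf{Horizon-Free Analyses.} Perturbing a Markov chain entrywise by a relative amount $\xi$ changes its stationary distribution by a relative amount $O(S\xi)$, however slowly it mixes \citep{ocinneide}. Multiplicative estimates of this kind underlie horizon-free sample bounds for tabular RL \citep{zjd}. \citet{zlcd} obtain horizon-free regret in linear MDPs, with an algorithm that is not a form of PI. Lemma~\ref{lem:l1} replaces the number of states in such perturbation bounds by a concentrability coefficient, at a logarithmic cost.

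\textbf{Alternatives to PI.} Given the model, interior-point methods solve tabular MDPs with logarithmic dependence on $H$ \citep{ye05}, and cutting-plane methods can do the same for low-rank MDPs. We do not improve on their running times. Our point is that PI itself can attain this dependence, using only on-policy quantities and an inexact critic.

\section{PROBLEM FORMULATION, PROPOSED ALGORITHM, AND MAIN RESULTS}

Section~\ref{s:setup} fixes the setting. Section~\ref{s:bcpi} presents BCPI and its guarantees, and Section~\ref{s:tr} presents the inequality behind them. Complete proofs are in Section~\ref{s:sketch} and the appendices.

\subsection{Setup and Problem Formulation}\label{s:setup}

Let $(\cS,\cA,\cP,r,\gamma)$ be an MDP with $S$ states, $A$ actions, rewards in $[0,1]$ and $\gamma\in(0,1)$. For a stationary policy $\mu$, let $P_\mu$ be its $S\times S$ transition matrix and $V_\mu,Q_\mu$ its value functions. The optimal values are $V_*,Q_*$, and $T_\mu,T$ are the Bellman operators on Q-functions. We write $\cP V(s,a)=\sum_{s'}\cP(s'|s,a)V(s')$.

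For an initial state distribution $\nu$, define
\[
J(\mu)=\nu^\top V_\mu,\qquad J_*=\nu^\top V_*,\qquad y_\mu^\top=\nu^\top(I-\gamma P_\mu)^{-1},\qquad x_\mu(s,a)=y_\mu(s)\mu(a|s).
\]
The occupancy measures $y_\mu$ and $x_\mu$ have total mass $H$. The performance-difference lemma \citep{kl} states, for any reward function, that
\begin{equation}\label{e:pdl}
J(\mu')-J(\mu)=\sum_{s,a}x_{\mu'}(s,a)\,[Q_\mu(s,a)-V_\mu(s)].
\end{equation}

\begin{assumption}\label{ass}
There are distributions $m_1,\dots,m_d$ on $\cS$ and known features $\phi:\cS\times\cA\to[-1,1]^d$ such that $\cP(\cdot|s,a)=\sum_i\phi_i(s,a)m_i$. Moreover, $\nu\ge\beta\rho$ for a known $\beta\in(0,1]$, where $\rho:=\frac1d\sum_im_i$.
\end{assumption}

The features may be negative. Every kernel of rank $d$, and so every linear MDP \citep{jin}, takes this form after a change of basis (Appendix~\ref{s:cor}). The assumption implies $\cP(\cdot|s,a)\le d\rho$.

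The condition on $\nu$ is mild, because our bounds depend only on $\log(1/\beta)$. One may take $\nu=\rho$ and $\beta=1$, which still gives a guarantee in every state. Alternatively, any given $\nu$ can be replaced by $(1-\beta)\nu+\beta\rho$, which changes each return by at most $\beta H$. For $C\ge1$, put
\begin{equation}\label{e:kappa}
\kappa(C):=258\,C\log_2(2CH/\beta).
\end{equation}

\subsection{Barrier Conservative Policy Iteration (BCPI)}\label{s:bcpi}

Let $\omega$ be a finitely supported nonnegative measure whose support spans $\bR^d$. Define
\begin{equation}\label{e:lewis}
\cL(\omega):=\min_{U\in\bR^{d\times d}\ \text{invertible}}\ \int\|U\psi\|_2\,\omega(\mathrm d\psi)-\ln|\det U|.
\end{equation}
Fix a minimizer $U$ and define the norm $N_\omega(\chi):=\|U\chi\|_2$. This norm is large in directions where $\omega$ has little mass.

We attach two measures to a policy $\pi$. With $\delta_\psi$ the unit mass at $\psi$ and $\omega^0:=\frac\beta d\sum_{i}\delta_{e_i}$, they are
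\[
\omega^1_\pi:=\omega^0+\sum_{s,a}x_\pi(s,a)\,\delta_{\phi(s,a)},\qquad
\omega^2_\pi:=\omega^0+\sum_{s,a,a'}x_\pi(s,a)\pi(a'|s)\,\delta_{\phi(s,a)-\phi(s,a')}.
\]
The first records where $\pi$ goes. The second records the directions in which $\pi$ randomizes.

At iteration $k$, write $y_k=y_{\pi_k}$, and let $N_k^1,N_k^2$ be the norms of $\omega^1_{\pi_k},\omega^2_{\pi_k}$. The bonus is
\begin{equation}\label{e:bonus}
b_k(s,a):=5d\,N_k^1(\phi(s,a))+\sum_{a',a''}\pi_k(a'|s)\pi_k(a''|s)\,N^2_k\big(\phi(s,a')-\phi(s,a'')\big).
\end{equation}
The distance from $\pi_k$ to a deterministic policy $\bar\pi_k$ is
\begin{equation}\label{e:ell}
\ell_k:=\sum_{s,a}x_{\pi_k}(s,a)\,N_k^2\big(\phi(s,\bar\pi_k(s))-\phi(s,a)\big).
\end{equation}
Finally, let $\eta:=1/(1200\,\kappa(d)^2d^3)$.

\begin{algorithm}[t]
\caption{Barrier Conservative Policy Iteration (BCPI)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} features $\phi$, FA class $\cF\subseteq\bR^{SA}$, any policy $\pi_0$, accuracy $\epsilon\in(0,1]$
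\STATE Set $\tau_0=H$ and $\mu_0=\pi_0$
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{Policy Evaluation:} find $f_k\in\cF$ that approximates $\tilde Q_k$, the Q-function of $\pi_k$ for the reward $r+\tau_kb_k$
\STATE \textbf{Reporting:} let $\mu_{k+1}$ be a deterministic greedy policy for $q_{k+1}:=\max\{Q_{\mu_k},Q_{\pi_k}\}$
\STATE \textbf{Policy Improvement:} let $\bar\pi_k$ be a deterministic greedy policy for $f_k$, and set
\[
\hat A_k=\sum_{s,a}x_{\pi_k}(s,a)\,[f_k(s,\bar\pi_k(s))-f_k(s,a)]
\]
\IF{$\hat A_k>4d\tau_k$}
\STATE choose any $\alpha_k$ with $\eta/2\le\alpha_k(d+\ell_k)\le\eta$
\STATE $\pi_{k+1}=\alpha_k\bar\pi_k+(1-\alpha_k)\pi_k$ and $\tau_{k+1}=\tau_k$
\ELSIF{$11d^2\tau_k>\epsilon$}
\STATE $\pi_{k+1}=\pi_k$ and $\tau_{k+1}=\tau_k/2$
\ELSE
\STATE stop and return $\pi_k$ and $\mu_{k+1}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} describes BCPI; maxima and inequalities between vectors are coordinatewise. The working policies $\pi_k$ climb the potential
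\[
\Psi_\tau(\pi):=J(\pi)/\tau+5d\,\cL(\omega^1_\pi)+\cL(\omega^2_\pi).
\]
The reporting step is a form of policy switching \citep{chang}. It uses exact values and has no influence on $(\pi_k)$, so it can be dropped if monotonicity is not required.

\begin{theorem}[\textbf{BCPI with an arbitrary critic class}]\label{thm:main}
Suppose Assumption~\ref{ass} holds and every critic satisfies
\begin{equation}\label{e:critic}
\bE_{s\sim(1-\gamma)y_k}\Big[\max_a|f_k(s,a)-\tilde Q_k(s,a)|\Big]\le\frac{(1-\gamma)\epsilon}{88d}.
\end{equation}
Then the following statements hold.
\begin{enumerate}
\item For every $k$, $T_{\mu_{k+1}}q_{k+1}\ge q_{k+1}$, $Q_{\mu_{k+1}}\ge q_{k+1}\ge Q_{\mu_k}$ and $V_{\mu_{k+1}}\ge V_{\mu_k}$.
\item If $\hat A_k>4d\tau_k$, then $\Psi_{\tau_k}(\pi_{k+1})\ge\Psi_{\tau_k}(\pi_k)+\eta/4$.
\item If $\hat A_k\le4d\tau_k$, then $J_*-J(\pi_k)\le11d^2\tau_k$.
\item BCPI stops at an iteration
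\[
K=O\Big(d^7\log^3\frac{2d}{\beta(1-\gamma)\epsilon}\Big),
\]
where the implied constant is universal. At that point $J_*-J(\pi_K)\le\epsilon$, and both $\|Q_*-Q_{\mu_{K+1}}\|_\infty$ and $\|V_*-V_{\mu_{K+1}}\|_\infty$ are at most $d\epsilon/\beta$.
\end{enumerate}
\end{theorem}

Every MDP satisfies Assumption~\ref{ass} with $d=S$. This gives our first consequence.

\begin{corollary}[\textbf{Polynomially many iterations in the tabular case}]\label{cor:tab}
On any MDP, BCPI with exact evaluation reports a policy that is $\epsilon$-optimal in every state after $O(S^7\log^3(2SH/\epsilon))$ iterations. If $\cP$, $r$ and $\gamma$ are rational with total bit length $n$, it reports an exactly optimal policy after $\mathrm{poly}(n)$ iterations.
\end{corollary}

The second consequence concerns the usual condition under which PI never leaves a linear class. Here the kernel itself may have full rank. Call a state \emph{inert} if, under every policy, all of its actions have the same Q-value.

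\begin{corollary}[\textbf{All-policy linear realizability}]\label{cor:qpi}
Suppose the Q-functions of all stationary policies lie in a linear space of dimension $d$. Run BCPI with exact evaluation on the MDP obtained by skipping inert states. Then the Q-values of the reported policies in the original MDP are non-decreasing, and they are within $\epsilon$ of $Q_*$ after $O(d^7\log^3(2dH/\epsilon))$ iterations.
\end{corollary}

\textbf{Discussion}: Three features of these results deserve comment.
\begin{enumerate}
\item \textbf{Exponentially long horizons}. The iteration count stays polynomial in $d$ even when $H$, $1/\epsilon$ and $1/\beta$ are exponential in $d$. Howard's PI has no such bound \citep{hollanders}. Neither does RPI, which coincides with it in the tabular case \citep[Proposition~3.2]{eshwar}.

\item \textbf{Error propagation}. By \eqref{e:critic}, an on-policy critic error of size $e$ costs $O(de/(1-\gamma))$ in return. No distribution-mismatch coefficient appears, because the bonus pays for the mismatch.

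\item \textbf{Cost of an iteration}. Beyond the work done by CPI, an iteration solves \eqref{e:lewis} twice. This is an $\ell_1$ Lewis-weight computation, for which a fixed-point iteration converges geometrically \citep{cohenpeng}. The slack in $\alpha_k$ and in \eqref{e:critic} allows these solutions to be approximate.
\end{enumerate}

\begin{remark}
\textbf{Comparison with \citep{eshwar}.} Their Theorem~3.12 gives the rate $O(H^3/(\Delta^2k))$, down to a floor that scales as the square root of the approximation error. It does not assume low rank. It does assume that every iterate has normalized occupancy at least $\Delta$ on each pair that the optimal policy visits.

For CRPI, a polynomial dependence on $H$ is unavoidable. Take two absorbing states with equal initial mass. Give the first state two actions, with rewards $0$ and $1$, and give the second a single action. With exact evaluation, CRPI raises the probability of the better action by at most $(1-\gamma)/(2\gamma)$ per iteration.
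\end{remark}

\subsection{Trust Regions with a Logarithmic Horizon Dependence}\label{s:tr}

This section does not use low rank. It needs only the concentrability condition of \citet{munos}: for some distribution $\rho$,
\begin{equation}\label{e:conc}
\cP(\cdot|s,a)\le C\rho\quad\text{for all }(s,a),\qquad\text{together with}\qquad\nu\ge\beta\rho.
\end{equation}

\begin{lemma}[$\ell_1$ Total-Deviation Lemma]\label{lem:l1}
Suppose \eqref{e:conc} holds. Let $\mu$ be any policy, let $g\in\bR^S$ be nonnegative, and let $V=(I-\gamma P_\mu)^{-1}g$. Then
\[
\gamma\sum_{s,s'}y_\mu(s)P_\mu(s,s')\,|V(s')-P_\mu V(s)|\le\kappa(C)\,\nu^\top V.
\]
In particular, by Jensen's inequality,
\begin{equation}\label{e:l1}
\gamma\sum_{s,a}x_\mu(s,a)\,|\cP V(s,a)-P_\mu V(s)|\le\kappa(C)\,\nu^\top V.
\end{equation}
\end{lemma}

The law of total variance bounds the corresponding sum of \emph{squared} deviations. Converting that bound by Cauchy--Schwarz loses a factor $\sqrt H$, which the lemma avoids.

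\begin{proposition}[\textbf{Per-step bound for arbitrary policy classes}]\label{prop:tr}
Suppose \eqref{e:conc} holds, and let $\kappa=\kappa(C)$. Let $\mu,\mu'$ be any policies with $|\mu'(a|s)-\mu(a|s)|\le\xi\mu(a|s)$ for all $(s,a)$, where $\xi\le1/(2\kappa)$. Then $|y_{\mu'}-y_\mu|\le4\kappa\xi\,y_\mu$, and
\[
\Big|J(\mu')-J(\mu)-\sum_{s,a}y_\mu(s)\mu'(a|s)[Q_\mu(s,a)-V_\mu(s)]\Big|\le5\kappa^2\xi^2J(\mu).
\]
\end{proposition}

\begin{remark}
\textbf{Comparison with \citep{kl} and \citep{trpo}.} The sum above is the surrogate objective of CPI, TRPO and PPO. The classical bounds on the remainder have order $\xi^2H^2\max_{s,a}|Q_\mu(s,a)-V_\mu(s)|$, which can reach $\xi^2H^3$. Ours is at most $5\kappa^2\xi^2H$, so it is the better bound when the horizon is long relative to $C$.

The hypothesis constrains probability ratios, which is what the clipping in PPO \citep{ppo} aims to do. It cannot be replaced by a total-variation constraint. If an unused action ends all rewards, then giving it probability $1-\gamma$ already destroys a constant fraction of the value.
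\end{remark}

\section{PROOF SKETCHES}\label{s:sketch}

We outline the proof of Theorem~\ref{thm:main} and then prove Lemma~\ref{lem:l1} in full. Appendix~\ref{s:proofs} has the complete proof of the theorem.

\begin{proof}[Sketch of Proof of Theorem~\ref{thm:main}]
\textbf{(1) Monotonicity.} The inequality $Tq\ge q$ is preserved by pointwise maxima, and it implies that $q$ lies below the Q-function of its greedy policy.

\textbf{(2) Progress.} The norm $N_k^2$ compares the effect of the greedy action on any value function with the fluctuations that $\pi_k$ already produces. Lemma~\ref{lem:l1} bounds the total of those fluctuations. So a step of size $\alpha$ changes the occupancy of \emph{every} state by a relative amount $O(\kappa(d)\alpha\ell_k)$, and the first-order expansion of $\Psi_\tau$ is accurate.

To first order, $\Psi_\tau$ grows by at least $\alpha(d+\ell_k)$. The term $\alpha d$ comes from the advantage of the greedy policy. The term $\alpha\ell_k$ comes from $\cL(\omega^2_\pi)$. Thus, when a large $\ell_k$ forces a tiny step, that step still makes progress, because it adds randomization in a direction where there was very little.

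\textbf{(3) Certificate.} We show that $\gamma\cP(\cdot|s,a)\le N^1_k(\phi(s,a))\,y_k$. An optimal policy can therefore visit a state much more often than $\pi_k$ does only by collecting a proportionally large bonus. The two effects cancel in \eqref{e:pdl}.

\textbf{(4) Counting.} The barrier terms vary over a range of length $O(d^2\log(2dH/\beta))$. By (3), each halving of $\tau$ creates only $O(d^2)$ further room for progress.
\end{proof}

The next proof counts how often the value crosses each level, in the spirit of Tanaka's formula and Doob's upcrossing inequality. Concentrability ensures that, at each scale, $O(C)$ levels account for all the fluctuation.

\begin{proof}[Proof of Lemma~\ref{lem:l1}]
Write $y=y_\mu$. If $\nu^\top V=0$, then $V$ vanishes on the support of $\rho$, and both sides are zero. Otherwise rescale $g$ so that $\nu^\top V=1$.

For a state $s$, let $X_s=V(s')$ with $s'\sim P_\mu(s,\cdot)$. Put $v_s=\bE X_s$ and $D_s=\bE(v_s-X_s)^+=\frac12\bE|X_s-v_s|$. We must bound $2\gamma\sum_sy(s)D_s$. By \eqref{e:conc}, $D_s\le v_s\le C\rho^\top V\le C/\beta$.

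\emph{Step 1: one level.} For $t\ge0$, let $\Gamma_s(t)=\min\{v_s,t\}-\bE\min\{X_s,t\}$. This function is nonnegative by concavity, and $\Gamma_s(v_s)=D_s$. It is $1$-Lipschitz, being a difference of two non-decreasing $1$-Lipschitz functions.

Since $g\ge0$, we have $V(s)\ge\gamma v_s$, and so $\min\{V(s),t\}\ge\gamma\min\{v_s,t\}$. Using $y^\top(I-\gamma P_\mu)=\nu^\top$, we obtain
\begin{equation}\label{e:level}
\gamma\sum_sy(s)\Gamma_s(t)\le\sum_sy(s)\big[\min\{V(s),t\}-\gamma\bE\min\{X_s,t\}\big]=\nu^\top\min\{V,t\}\le1.
\end{equation}

\emph{Step 2: one scale.} Fix $\sigma>0$ and let $B=\{s:\sigma\le D_s<2\sigma\}$. For $s\in B$, Markov's inequality gives $\Pr(|X_s-v_s|<8\sigma)\ge1/2$. By \eqref{e:conc},
\[
\rho\{s':|V(s')-v_s|<8\sigma\}\ge\frac1{2C}.
\]
Let $\mathcal T$ be a maximal subset of $\{v_s:s\in B\}$ whose points are more than $\sigma/2$ apart. An open interval of length $16\sigma$ contains at most $32$ points of $\mathcal T$. Summing the last display over $\mathcal T$ therefore gives $|\mathcal T|\le64C$.

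By maximality, each $s\in B$ has some $t\in\mathcal T$ with $|t-v_s|\le\sigma/2\le D_s/2$. For this $t$, $\Gamma_s(t)\ge D_s/2$. Summing \eqref{e:level} over $\mathcal T$ yields
\[
\gamma\sum_{s\in B}y(s)D_s\le2|\mathcal T|\le128C.
\]

\emph{Step 3: all scales.} States with $D_s<1/H$ contribute at most $1$ to $\sum_sy(s)D_s$. The remaining states are covered by the scales $\sigma=2^j/H$ with $0\le j\le\log_2(CH/\beta)$. Hence
\[
2\gamma\sum_sy(s)D_s\le2+256\,C\log_2(2CH/\beta)\le\kappa(C).\qedhere
\]
\end{proof}

\section{CONCLUSION}

We showed that the polynomial horizon dependence of PI and CPI can be removed on low-rank MDPs. A bonus and a matching step size make CPI converge in a number of iterations that is polynomial in the rank and polylogarithmic in the horizon and the accuracy.

The result has limits. It counts iterations, and it does not bound the samples needed to fit the critics. The exponent $7$ and the constants are too large for direct practical use, and we report no experiments. The working policies are monotone in the potential only; monotonicity in every state holds for the reported policies and uses exact evaluation. BCPI uses randomized policies, so it is not a pivoting rule, and its bound is not strongly polynomial. Finally, Lemma~\ref{lem:l1} needs only concentrability, but we do not know whether Theorem~\ref{thm:main} holds in that generality.

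\appendix

\section{PROOFS}\label{s:proofs}

We start with an identity for changes of occupancy. Let $\mu,\mu'$ be policies, let $g\in\bR^S$, and let $V=(I-\gamma P_\mu)^{-1}g$. Then $y_\mu^\top g=\nu^\top V=y_{\mu'}^\top(I-\gamma P_{\mu'})V$. Since $g=(I-\gamma P_\mu)V$, this gives
\begin{equation}\label{e:res}
(y_{\mu'}-y_\mu)^\top g=\gamma\,y_{\mu'}^\top(P_{\mu'}-P_\mu)V.
\end{equation}

Next we collect the properties of $\cL$. The first two are classical \citep{lewis}; we prove all four for completeness.

\begin{lemma}\label{lem:lewis}
The minimum in \eqref{e:lewis} is attained, and the following hold.
\begin{enumerate}
\item[(a)] $\int N_\omega\,\mathrm d\omega=d$.
\item[(b)] For all $\chi,\theta\in\bR^d$, $|\chi^\top\theta|\le N_\omega(\chi)\int|\psi^\top\theta|\,\omega(\mathrm d\psi)$. Also, for each $\chi$ there is $\theta$ with $\chi^\top\theta=N_\omega(\chi)$ and $\int|\psi^\top\theta|\,\omega(\mathrm d\psi)\le d$.
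\item[(c)] If $\omega'$ is another such measure and $\Delta:=\int N_\omega\,\mathrm d|\omega'-\omega|\le1/2$, then
\[
\cL(\omega')\ge\cL(\omega)+\int N_\omega\,\mathrm d(\omega'-\omega)-\Delta^2.
\]
\item[(d)] For every policy $\pi$ and $j\in\{1,2\}$, $\;d+d\ln(\beta/d)\le\cL(\omega^j_\pi)\le d+d\ln(3H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The support of $\omega$ spans $\bR^d$, so the integral in \eqref{e:lewis} is a norm of $U$. The objective therefore tends to infinity as $U$ grows or approaches a singular matrix, and a minimizer $U$ exists. Differentiating along $(I+tE)U$ at $t=0$, for every matrix $E$, gives
\begin{equation}\label{e:iso}
\int\frac{(U\psi)(U\psi)^\top}{\|U\psi\|_2}\,\omega(\mathrm d\psi)=I,
\end{equation}
where the integrand is $0$ at $\psi=0$.

(a) Take the trace in \eqref{e:iso}.

(b) Let $\vartheta=U^{-\top}\theta$. By \eqref{e:iso} and Cauchy--Schwarz,
\[
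\|\vartheta\|_2^2=\int\frac{(\psi^\top\theta)^2}{\|U\psi\|_2}\,\omega(\mathrm d\psi)\le\|\vartheta\|_2\int|\psi^\top\theta|\,\omega(\mathrm d\psi).
\]
The first claim follows because $|\chi^\top\theta|\le\|U\chi\|_2\|\vartheta\|_2$. For the second, take $\theta=U^\top\vartheta$ with $\vartheta$ a unit vector in the direction of $U\chi$, and apply (a).

(c) Let $\Lambda$ be the integral in \eqref{e:iso} with $\omega'$ in place of $\omega$. The matrix $\Lambda-I$ has trace $\int N_\omega\,\mathrm d(\omega'-\omega)$ and nuclear norm at most $\Delta$. Hence $\Lambda\succ0$. Applying $\ln(1+t)\ge t-t^2$, valid for $|t|\le1/2$, to the eigenvalues of $\Lambda-I$ gives
\[
\ln\det\Lambda\ge\int N_\omega\,\mathrm d(\omega'-\omega)-\Delta^2.
\]
By the polar decomposition, any invertible $U'$ equals $OZU$ with $O$ orthogonal and $Z\succ0$. Since $\|Zv\|_2\ge v^\top Zv/\|v\|_2$, the objective of $U'$ for $\omega'$ is at least
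\[
\mathrm{tr}(Z\Lambda)-\ln\det Z-\ln|\det U|\ \ge\ d+\ln\det\Lambda-\ln|\det U|\ =\ \cL(\omega)+\ln\det\Lambda.
\]
Here the inequality holds because the left side is minimized at $Z=\Lambda^{-1}$, and the equality uses (a).

(d) We have $\int\|\psi\|_2\,\omega_\pi^j(\mathrm d\psi)\le\beta+2\sqrt dH\le3dH$. Taking $U=I/(3H)$ gives the upper bound. For the lower bound, use $\omega_\pi^j\ge\omega^0$ and Hadamard's inequality. The objective of any $U$ is then at least $\sum_i\big(\frac\beta d\|Ue_i\|_2-\ln\|Ue_i\|_2\big)$, and each term is at least $1+\ln(\beta/d)$.
\end{proof}

\paragraph{Notation for one iteration.} Fix $k$ and drop it from the notation. Write $\kappa=\kappa(d)$, $x=x_\pi$, $y=y_\pi$, $\omega^j=\omega^j_\pi$, and
\begin{align*}
u(s,a)&=N^1(\phi(s,a)),\\
w(s)&=\sum_{a,a'}\pi(a|s)\pi(a'|s)\,N^2\big(\phi(s,a)-\phi(s,a')\big),\\
c(s)&=\sum_a\pi(a|s)\,N^2\big(\phi(s,\bar\pi(s))-\phi(s,a)\big).
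\end{align*}
Thus $b=5d\,u+w$ and $\ell=y^\top c$. By Lemma~\ref{lem:lewis}(a),
\begin{equation}\label{e:budget}
x^\top u\le d\qquad\text{and}\qquad y^\top w\le d.
\end{equation}
If the iteration makes a conservative update, we write $\pi'=\alpha\bar\pi+(1-\alpha)\pi$, $x'=x_{\pi'}$ and $y'=y_{\pi'}$.

\begin{lemma}\label{lem:stab}
A conservative update satisfies $|y'-y|\le\zeta y$, where $\zeta:=6\kappa\eta$.
\end{lemma}

\begin{proof}
Let $g\in\bR^S$ be nonnegative, let $V=(I-\gamma P_\pi)^{-1}g$, and let $\theta_i=m_i^\top V\ge0$. Then $\phi(s,a)^\top\theta=\cP V(s,a)$ and $\nu^\top V=y^\top g$. Condition \eqref{e:conc} holds with $C=d$. By the triangle inequality and \eqref{e:l1},
\[
\gamma\int|\psi^\top\theta|\,\omega^2(\mathrm d\psi)\le\beta\rho^\top V+2\gamma\sum_{s,a}x(s,a)\,|\cP V(s,a)-P_\pi V(s)|\le3\kappa\,y^\top g.
\]
Also,
\[
(P_{\pi'}-P_\pi)V(s)=\alpha\sum_a\pi(a|s)\big(\phi(s,\bar\pi(s))-\phi(s,a)\big)^\top\theta.
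\]
Lemma~\ref{lem:lewis}(b) and \eqref{e:res} now give
\begin{equation}\label{e:self}
|y'^\top g-y^\top g|\le3\kappa\alpha\,(y'^\top c)\,(y^\top g).
\end{equation}
First take $g=c$. Since $3\kappa\alpha\ell\le3\kappa\eta\le1/2$, we get $y'^\top c\le\ell+\frac12y'^\top c$, and so $y'^\top c\le2\ell$. Then take $g$ to be the indicator of a single state in \eqref{e:self}, and use $\alpha\ell\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Statement 1.} For $\mu\in\{\mu_k,\pi_k\}$, we have $Tq_{k+1}\ge T_\mu Q_\mu=Q_\mu$. Hence $T_{\mu_{k+1}}q_{k+1}=Tq_{k+1}\ge q_{k+1}$. Iterating the monotone contraction $T_{\mu_{k+1}}$ gives $Q_{\mu_{k+1}}\ge q_{k+1}\ge Q_{\mu_k}$. It follows that
\begin{equation}\label{e:V}
V_{\mu_{k+1}}(s)\ge\max_aq_{k+1}(s,a)\ge V_{\mu_k}(s).
\end{equation}

For the remaining statements, a tilde marks values and returns under the reward $r+\tau b$ of the current iteration. Define
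\[
e(s)=\max_a|f(s,a)-\tilde Q(s,a)|,\qquad\hat h(s)=f(s,\bar\pi(s))-\sum_a\pi(a|s)f(s,a).
\]
Then $\hat h\ge0$ and $\hat A=y^\top\hat h$. The algorithm halves $\tau$ only when $\tau>\epsilon/(11d^2)$, so $\tau>\epsilon/(22d^2)$ throughout. By \eqref{e:critic},
\begin{equation}\label{e:err}
y^\top e\le\frac{\epsilon}{88d}\le\frac{d\tau}4.
\end{equation}

\textbf{Statement 2.} Note that $\alpha\le1/20$ and $\zeta\le1/20$. At each state,
\begin{equation}\label{e:pair}
\pi'\otimes\pi'-\pi\otimes\pi=\alpha(1-\alpha)(\bar\pi\otimes\pi+\pi\otimes\bar\pi)-(2\alpha-\alpha^2)\,\pi\otimes\pi+\alpha^2\,\bar\pi\otimes\bar\pi.
\end{equation}
Since $\bar\pi$ is deterministic, the last term adds mass to $\omega^2_{\pi'}$ only at $\psi=0$, where $N^2$ vanishes.

\emph{Step 1: first-order terms.} Let $G_j=\int N^j\,\mathrm d(\omega^j_{\pi'}-\omega^j)$. By the definitions and \eqref{e:pair},
\[
G_1=(x'-x)^\top u,\qquad G_2=(y'-y)^\top w+2\alpha(1-\alpha)\,y'^\top c-(2\alpha-\alpha^2)\,y'^\top w.
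\]
We also have
\[
\tilde J(\pi')-\tilde J(\pi)=J(\pi')-J(\pi)+\tau\big[5d\,G_1+(y'-y)^\top w\big].
\]
On the other hand, \eqref{e:pdl}, Lemma~\ref{lem:stab}, \eqref{e:err} and $\hat A>4d\tau$ give
\begin{align*}
\tilde J(\pi')-\tilde J(\pi)&=\alpha\sum_sy'(s)\big[\tilde Q(s,\bar\pi(s))-\tilde V(s)\big]\ \ge\ \alpha\,y'^\top(\hat h-2e)\\
&\ge\alpha\big[(1-\zeta)\hat A-2(1+\zeta)\,y^\top e\big]\ \ge\ 3.2\,\alpha d\tau.
\end{align*}
Lemma~\ref{lem:stab} and \eqref{e:budget} also give $2\alpha(1-\alpha)y'^\top c\ge\alpha\ell$ and $(2\alpha-\alpha^2)y'^\top w\le2.1\,\alpha d$. Combining these facts,
\begin{equation}\label{e:first}
\frac{J(\pi')-J(\pi)}\tau+5d\,G_1+G_2\ \ge\ 3.2\,\alpha d+\alpha\ell-2.1\,\alpha d\ \ge\ \alpha(d+\ell)\ \ge\ \frac\eta2.
\end{equation}

\emph{Step 2: second-order terms.} Let $\Delta_j=\int N^j\,\mathrm d|\omega^j_{\pi'}-\omega^j|$. By \eqref{e:pair}, Lemma~\ref{lem:stab} and \eqref{e:budget},
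\[
\Delta_2\le\zeta d+2(1+\zeta)\alpha(\ell+d)\le7\kappa d\eta.
\]

To bound $\Delta_1$, we compare the two norms. Given $\chi$, choose $\theta$ for $\omega^1$ as in the second claim of Lemma~\ref{lem:lewis}(b). The triangle inequality gives
\[
\int|\psi^\top\theta|\,\omega^2(\mathrm d\psi)\le2\int|\psi^\top\theta|\,\omega^1(\mathrm d\psi)\le2d.
\]
By the first claim of Lemma~\ref{lem:lewis}(b), $N^1(\chi)=\chi^\top\theta\le2d\,N^2(\chi)$. It follows that
\[
u(s,\bar\pi(s))\le\sum_a\pi(a|s)u(s,a)+2d\,c(s),
\]
and so $\sum_sy(s)u(s,\bar\pi(s))\le d+2d\ell$. Since $|x'-x|\le|y'-y|\,\pi+\alpha y'(\pi+\bar\pi)$, we obtain
\[
\Delta_1\le\zeta d+(1+\zeta)\alpha(2d+2d\ell)\le6\kappa d\eta+2.1\,d\eta\le7\kappa d\eta.
\]

\emph{Step 3: conclusion.} We have $7\kappa d\eta\le1/2$, so Lemma~\ref{lem:lewis}(c) applies to both measures. Together with \eqref{e:first}, it gives
\[
\Psi_\tau(\pi')-\Psi_\tau(\pi)\ge\frac\eta2-(5d+1)(7\kappa d\eta)^2\ge\frac\eta2-294\,\kappa^2d^3\eta^2\ge\frac\eta4.
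\]

\textbf{Statement 3.} Fix a state $s'$ and let $\theta=(m_1(s'),\dots,m_d(s'))$. Then $\theta\ge0$ and $\phi(s,a)^\top\theta=\cP(s'|s,a)\ge0$. Therefore
\[
\gamma\int|\psi^\top\theta|\,\omega^1(\mathrm d\psi)=\gamma\beta\rho(s')+\gamma\sum_{s,a}x(s,a)\cP(s'|s,a)\le y(s').
\]
By Lemma~\ref{lem:lewis}(b), $\gamma\cP(s'|s,a)\le u(s,a)\,y(s')$ for all $s,a,s'$.

Let $\mu_*$ be an optimal policy with occupancy measures $x_*,y_*$, and put $B=x_*^\top u$. Since $\nu\le y$,
\[
y_*(s')=\nu(s')+\gamma\sum_{s,a}x_*(s,a)\cP(s'|s,a)\le(1+B)\,y(s').
\]
For every $(s,a)$ we have $\tilde Q(s,a)-\tilde V(s)\le\hat h(s)+2e(s)$, and the right side is nonnegative. So \eqref{e:pdl}, \eqref{e:err} and $\hat A\le4d\tau$ give
\[
\tilde J(\mu_*)-\tilde J(\pi)\le(1+B)\big(\hat A+2y^\top e\big)\le5d\tau(1+B).
\]
Now $\tilde J(\mu_*)\ge J_*+5d\tau B$. By \eqref{e:budget}, $\tilde J(\pi)\le J(\pi)+(5d^2+d)\tau$. The terms in $B$ cancel, which leaves
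\[
J_*-J(\pi)\le(5d^2+6d)\tau\le11d^2\tau.
\]

\textbf{Statement 4.} Define
\[
\Xi_k=\frac{J_*-J(\pi_k)}{\tau_k}-5d\,\cL(\omega^1_{\pi_k})-\cL(\omega^2_{\pi_k}).
\]
By Statement 2, a conservative update lowers $\Xi_k$ by at least $\eta/4$. A halving raises it by $(J_*-J(\pi_k))/\tau_k$, which is at most $11d^2$ by Statement 3. There are at most $M:=1+\log_2(11d^2H/\epsilon)$ halvings.

The first term of $\Xi_k$ is always nonnegative, and it is at most $1$ at $k=0$. With Lemma~\ref{lem:lewis}(d), this gives $\Xi_0-\Xi_k\le1+6d^2\ln(3dH/\beta)$ for every $k$. The number of conservative updates is therefore at most
\[
\frac4\eta\Big(1+6d^2\ln\frac{3dH}\beta+11d^2M\Big)=O\Big(d^7\log^2\frac{2dH}{\beta}\,\log\frac{2dH}{\beta\epsilon}\Big).
\]
This proves the bound on $K$.

At termination, Statement 3 gives $J_*-J(\pi_K)\le11d^2\tau_K\le\epsilon$. Hence, for every $(s,a)$,
\[
Q_*(s,a)-Q_{\pi_K}(s,a)=\gamma\cP(V_*-V_{\pi_K})(s,a)\le d\,\rho^\top(V_*-V_{\pi_K})\le d\epsilon/\beta.
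\]
The bounds for $\mu_{K+1}$ follow from $Q_{\mu_{K+1}}\ge q_{K+1}\ge Q_{\pi_K}$ and \eqref{e:V}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tr}]
For $t\in[0,1]$, let $\mu_t=\mu+t(\mu'-\mu)$. Since $\xi\le1/2$, we have $|\mu'-\mu|\le2\xi\mu_t$. Let $g$ be the indicator of a state, and let $V_t=(I-\gamma P_{\mu_t})^{-1}g$. By \eqref{e:res} and the fact that $\mu'-\mu$ sums to zero at each state,
\[
\frac{\mathrm d}{\mathrm dt}\,y_{\mu_t}^\top g=\gamma\sum_{s,a}y_{\mu_t}(s)\,(\mu'-\mu)(a|s)\,\big[\cP V_t(s,a)-P_{\mu_t}V_t(s)\big].
\]
By \eqref{e:l1}, the right side is at most $2\kappa\xi\,y_{\mu_t}^\top g$ in absolute value. Gr\"onwall's inequality and $2\kappa\xi\le1$ then give
\[
|y_{\mu'}-y_\mu|\le(e^{2\kappa\xi}-1)\,y_\mu\le4\kappa\xi\,y_\mu.
\]

Next let $h(s)=\sum_a(\mu'-\mu)(a|s)[Q_\mu(s,a)-V_\mu(s)]$. By \eqref{e:pdl}, the quantity to be bounded is $|(y_{\mu'}-y_\mu)^\top h|$. With $r_\mu(s)=\sum_a\mu(a|s)r(s,a)$, we have
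\[
Q_\mu(s,a)-V_\mu(s)=r(s,a)-r_\mu(s)+\gamma\big[\cP V_\mu(s,a)-P_\mu V_\mu(s)\big].
\]
Rewards are nonnegative, so \eqref{e:l1} with $g=r_\mu$ gives $y_\mu^\top|h|\le\xi(2+\kappa)J(\mu)$. The claim follows because $4\kappa(2+\kappa)\le5\kappa^2$.
\end{proof}

\section{FROM LINEAR FUNCTION APPROXIMATION TO ASSUMPTION~\ref{ass}}\label{s:cor}

\paragraph{Normalizing the features.} Suppose $\cP(s'|s,a)=\varphi(s,a)^\top\lambda(s')$, where the vectors $\varphi(s,a)$ span $\bR^d$. Choose state--action pairs $z_1,\dots,z_d$ that maximize $|\det[\varphi(z_1),\dots,\varphi(z_d)]|$. They form a barycentric spanner \citep{ak}: by Cramer's rule, $\varphi(s,a)=\sum_i\phi_i(s,a)\varphi(z_i)$ with $|\phi_i(s,a)|\le1$. Assumption~\ref{ass} then holds with $m_i=\cP(\cdot|z_i)$, $\nu=\rho$ and $\beta=1$.

\begin{proof}[Proof of Corollary~\ref{cor:tab}]
Take $d=S$, let $m_i$ be the unit mass at state $i$, and let $\phi(s,a)=\cP(\cdot|s,a)$. Apply Theorem~\ref{thm:main} with $\nu$ uniform, $\beta=1$ and accuracy $\epsilon/S$.

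For rational inputs, $\log H=O(n)$. By Cramer's rule, the values of deterministic policies are rationals with denominators at most $2^{p(n)}$, for a fixed polynomial $p$. A deterministic policy whose values are within $2^{-2p(n)-1}$ of $V_*$ is therefore optimal. Use this value of $\epsilon$.
\end{proof}

The idea of skipping states to reveal a linear MDP is due to \citet{weisz}, who work with a finite horizon. We need only an exact, discounted version of it.

\begin{proof}[Proof of Corollary~\ref{cor:qpi}]
Let $\cF$ be the linear space, and let $\cS^\circ$ be the set of states that are not inert. If $\cS^\circ$ is empty, every policy is optimal.

For each $s\in\cS^\circ$, some difference $Q_\mu(s,a)-Q_\mu(s,a')$ is a nonzero rational function of $\mu$. Hence, for almost every policy $\mu^\circ$, the function $Q_{\mu^\circ}(s,\cdot)$ is non-constant exactly when $s\in\cS^\circ$. Fix such a $\mu^\circ$ and follow it at all inert states. This loses nothing, since every action is optimal at an inert state.

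Starting from any pair $z$, let $\sigma\ge1$ be the first positive time at which the state lies in $\cS^\circ$. For $s'\in\cS^\circ$, define
\[
W(z,s')=\bE\big[\gamma^\sigma\mathbf 1\{\sigma<\infty,\ s_\sigma=s'\}\big],\qquad R(z)=\bE\sum_{t<\sigma}\gamma^tr(s_t,a_t).
\]
Every policy $\mu$ that agrees with $\mu^\circ$ at inert states satisfies
\begin{equation}\label{e:skip}
Q_\mu=R+W\,V_\mu|_{\cS^\circ}.
\end{equation}

We claim that $W$ has rank at most $d$. Let $G=(I-\gamma P_{\mu^\circ})^{-1}$ and fix $s'\in\cS^\circ$. Change $\mu^\circ$ only at $s'$, to a greedy action, and call the result $\mu'$. The vector $(I-\gamma P_{\mu^\circ})(V_{\mu'}-V_{\mu^\circ})$ is supported on $s'$. It is nonzero for generic $\mu^\circ$, since $\mu^\circ$ has full support and the change is then a strict improvement. So $Q_{\mu'}-Q_{\mu^\circ}$ is a nonzero multiple of $\gamma\cP Ge_{s'}$, and this vector lies in $\cF$.

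By the strong Markov property, $\gamma\cP Ge_{s'}$ is column $s'$ of $W(I-W^\circ)^{-1}$, where $W^\circ(s,\cdot)=\sum_a\mu^\circ(a|s)W((s,a),\cdot)$ for $s\in\cS^\circ$. The matrix $I-W^\circ$ is invertible because the rows of $W$ sum to at most $\gamma$. Hence all columns of $W$ lie in $\cF$, which proves the claim.

The skipped MDP has state space $\cS^\circ$ together with one absorbing state of reward zero. Its discount is $\gamma$, and its rewards on $\cS^\circ$ are $(1-\gamma)R\in[0,1]$. Its kernel is $W/\gamma$, with the remaining mass sent to the absorbing state. This kernel has rank at most $d+1$, and the values on $\cS^\circ$ are $(1-\gamma)$ times the original ones.

Normalize its features as above, and apply Theorem~\ref{thm:main} with accuracy $(1-\gamma)\epsilon/(d+1)$. On $\cS^\circ$, the original values $V_{\mu_k}$ are then non-decreasing and end within $\epsilon$ of $V_*$. By \eqref{e:skip}, the same holds for $Q_{\mu_k}$ at every state--action pair.
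\end{proof}

\end{document}
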